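# Langevin Dynamics and Polynomial Convergence of EM-Learning for Deep Generative Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep Generative Networks (DGNs) with piecewise affine layers admit an exact Expectation step, so they can be trained by Expectation-Maximization (EM) without an encoder. Classical EM theory does not say whether such training reaches the data distribution, or how long it takes. We determine the trajectory of EM for a generator of unrestricted capacity. It follows the Langevin diffusion whose equilibrium is the data density, and each iteration advances time by the noise variance $\sigma^2$. The result is non-asymptotic and only requires $\sigma$ to be inverse polynomial in the dimension, the smoothness and the time horizon. For smooth data with a spectral gap, EM therefore reaches Kullback–Leibler (KL) error $\varepsilon$ in a number of iterations polynomial in the dimension and in $\log(1/\varepsilon)$. If the data are scaled up gradually during training, polynomially many iterations learn every bounded distribution, after an arbitrarily small smoothing. We also give a version for finite samples and finite ReLU networks with closed-form updates.

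## 1 Introduction

A Deep Generative Network (DGN) produces an observation $x\in\mathbb R^D$ by applying a generator $g$ to a Gaussian latent vector $z$ and adding noise. Its likelihood is usually maximized indirectly, through the lower bound of a Variational Autoencoder [2]. Balestriero, Paris and Baraniuk [1] showed that this approximation can be avoided. When $g$ is continuous and piecewise affine (CPA), the posterior and its moments have analytical forms, and one can run the Expectation-Maximization (EM) algorithm [3]. They aimed at gradient-free training with guaranteed and rapid convergence, and they observed rapid convergence on small examples.

The available guarantee is much weaker than this aim. EM does not decrease the likelihood, and under regularity conditions its limit points are stationary [4]. But the constant generator equal to the data mean is already stationary, and EM can be trapped far from the optimum even for a mixture of three Gaussians [7]. It has remained unclear whether exact inference makes a nonlinear generator learnable by EM.

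***We prove that exact EM on an unrestricted generator simulates the Langevin diffusion toward the data, with time step equal to the noise variance. This gives global convergence in a number of iterations polynomial in the dimension.***

The data need not come from the model, and the initialization need not be close to the data. The result also explains (i) the role of the noise variance, which acts as the learning rate, (ii) which generator EM selects among the many that fit the data, and (iii) why separated modes slow EM down, and how to avoid this.

Our contributions are the following.

**[C1]** After $t$ iterations, the model log-density is uniformly within $O(\sigma^2)$ of the Langevin log-density at time $t\sigma^2$. The implied constant and the required value of $1/\sigma$ are polynomial in the dimension, the smoothness and the time horizon (Sec. 3.3).

**[C2]** Under a Poincaré inequality, EM reaches KL error $\varepsilon$ in a number of iterations polynomial in $D$ and $\log(1/\varepsilon)$ (Sec. 4.1). With two distant modes it can be exponentially slow. A linear rescaling schedule removes this obstacle and gives a polynomial bound for arbitrary bounded data (Sec. 4.2).

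**[C3]** The trajectory is stable under small errors from sampling, initialization and inexact M-steps. It is therefore followed by finite ReLU networks trained on a single finite sample (Sec. 4.3).

Our polynomial bounds count iterations. The sample sizes and widths in [C3] are not polynomial in $D$. The noise variance is held fixed during training. All proofs are in the Supplementary Material.

## 2 Background

**Generative Networks and EM.** Let $z\sim\mathcal N(0,I_S)$, let $g:\mathbb R^S\to\mathbb R^D$, and let $\phi_\sigma$ be the density of $\mathcal N(0,\sigma^2I_D)$. The model density is
$$p_g(x)=\mathbb E\,\phi_\sigma(x-g(z)).$$
Given a data distribution $\mu$, the E-step forms, up to terms that do not involve $g'$,
$$Q(g'\mid g)=-\frac1{2\sigma^2}\int\mathbb E\big[\,|x-g'(z)|^2\,\big|\,x\big]\,\mu(dx),$$
where the posterior is that of $g$. The M-step maximizes $Q$ over $g'$. For CPA networks, [1] gives the E-step and layerwise updates in closed form. Those updates hold the latent partition fixed. They are exact maximizers for the output layer, on which the partition does not depend. We study exact M-steps and their approximations.

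**Langevin Diffusion.** For a density $\pi$, the process $dU=\nabla\log\pi(U)\,d\tau+\sqrt2\,dB$ has marginal densities $\rho_\tau$ that solve the Fokker–Planck equation
$$\partial_\tau\rho=\Delta\rho-\operatorname{div}(\rho\,\nabla\log\pi).\tag{1}$$
The same marginals arise by transporting $\rho_0$ along the deterministic flow
$$\partial_\tau\Phi_\tau=\big(\nabla\log(\pi/\rho_\tau)\big)(\Phi_\tau),\qquad\Phi_0=\mathrm{id},\tag{2}$$
studied by Kim and Milman [26]. We say that $\pi$ has spectral gap at least $\lambda$ if it satisfies the Poincaré inequality $\operatorname{Var}_\pi\psi\le\lambda^{-1}\mathbb E_\pi|\nabla\psi|^2$. In that case $\|\rho_\tau/\pi-1\|_{L^2(\pi)}\le e^{-\lambda\tau}\|\rho_0/\pi-1\|_{L^2(\pi)}$ [27].

**Global Convergence of EM.** Global results are known for two Gaussian components [5, 6], for a gradient variant on well-separated mixtures [8], and for univariate mixtures with free weights [9]. EM on the mixing weights alone solves a concave problem and converges globally [10], but it changes the prior and leaves the generator fixed. For nonparametric mixtures, Yan, Wang and Rigollet [11] update both weights and locations, and prove that the limit is optimal if it exists. They leave open the corresponding result when only locations move, which is the situation of a generator with a fixed prior. EM steps of order $\sigma^2$ are a known phenomenon in low-noise linear models [15]. To our knowledge, no global iteration bound polynomial in the dimension was known for EM on a nonlinear generator with general data.

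**Diffusion Limits of Deterministic Schemes.** Diffusions can be approximated by moving particles along a smoothed score [16, 17]. Recent quantitative results concern nonlocal transport [18] and drifting models [19]. Parabolic limits are also known for Sinkhorn iterations [20] and, under additional hypotheses, for iterated Schrödinger bridges [21]. Our proof uses Strang's strategy [22] of linearizing around a very accurate approximate solution. We obtain exponential accuracy by iterating on shrinking complex domains, a device familiar from Neishtadt's averaging theory [23].

## 3 The EM Trajectory of a Deep Generative Network

We first solve the M-step over all generators, and then identify the dynamics obtained by iterating it. Throughout, $C$ and $c$ denote positive absolute constants.

### 3.1 The Exact EM Map

For a probability measure $\mu$ and a positive function $p$, define
$$W[\mu,p](y)=\int\frac{\phi_\sigma(x-y)}{p(x)}\,\mu(dx),\qquad T[\mu,p](y)=\frac1{W[\mu,p](y)}\int x\,\frac{\phi_\sigma(x-y)}{p(x)}\,\mu(dx).$$

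**Lemma 1.** *Suppose that $\mu$ is finitely supported, or that it has a finite second moment and $\mathrm{KL}(\mu\|p_g)<\infty$. With $W=W[\mu,p_g]$ and $T=T[\mu,p_g]$, we have $\mathbb E\,W(g(z))=1$ and*
$$Q(g'\mid g)=\mathrm{const}-\frac1{2\sigma^2}\,\mathbb E\big[W(g(z))\,|g'(z)-T(g(z))|^2\big].\tag{3}$$
*The maximizer $g'=T\circ g$ increases the log-likelihood by at least $\frac1{2\sigma^2}\mathbb E[W(g)|g'-g|^2]$.*

Thus an M-step is a weighted regression onto $T\circ g$. Updates of this form go back to work on principal curves, rate-distortion computation and topographic mappings [12–14]. We allow the data density $\pi_t$ to depend on the iteration, and call
$$g_{t+1}=T[\pi_t,p_{g_t}]\circ g_t\tag{4}$$
*exact EM*. Ordinary training is the case $\pi_t\equiv\pi$. Sec. 4.3 relates (4) to finite networks.

### 3.2 Regular Densities

**Definition 1.** *Let $L\ge1$. A positive probability density $p$ with finite second moment is $L$-regular if it extends holomorphically so that*
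$$|p(x+\zeta)-p(x)|\le\tfrac12\,p(x)\qquad\text{for all }x\in\mathbb R^D,\ \zeta\in\mathbb C^D,\ |\zeta|<1/L.$$

The density proportional to $\exp(-\sqrt{1+|x|^2})$ is $C$-regular. The Student density proportional to $(1+|x|^2)^{-(D+4)/2}$ is $CD$-regular. The inequality in the definition is preserved by translations and mixtures. Hence *every* distribution with finite second moment becomes $(CD/\eta)$-regular when either noise is added at scale $\eta\le1$. This includes discrete distributions and distributions on manifolds. A regular density has a bounded score, so data with Gaussian tails also need this smoothing.

### 3.3 EM Follows the Langevin Diffusion

Let $\rho$ be the density of $g(z)$. Then
$$T[\pi,p_g](y)=y+\sigma^2\nabla\log\Big(\phi_\sigma*\frac{\pi}{\phi_\sigma*\rho}\Big)(y).$$
If both convolutions are dropped, this is an Euler step of length $\sigma^2$ for (2). The next theorem shows that the approximation remains valid throughout training. In it, $\rho_\tau$ and $\Phi_\tau$ solve (1) and (2) with $\pi=\pi_t$ on the time interval $[t\sigma^2,(t+1)\sigma^2)$.

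**Theorem 1.** *There are absolute constants $C_0,C$ with the following property. Let $\rho_0,\pi_0,\dots,\pi_{N-1}$ be $L$-regular, and let $g_0(z)$ have density $\rho_0$. Suppose that $N\sigma^2\le\tau_0$, where $\tau_0\ge1$, and that*
$$\Lambda\ge D+L+\tau_0,\qquad\sigma\le\Lambda^{-C_0}.$$
*Then exact EM satisfies, for every $t\le N$,*
$$\sup_x\big|\log p_{g_t}(x)-\log\rho_{t\sigma^2}(x)\big|\le\Lambda^C\sigma^2,\qquad\sup_z\big|g_t(z)-\Phi_{t\sigma^2}(g_0(z))\big|\le e^{\Lambda^C}\sigma^2.$$

The first bound determines the learning curve: $\mathrm{KL}(\pi\|p_{g_t})$ is within $\Lambda^C\sigma^2$ of $\mathrm{KL}(\pi\|\rho_{t\sigma^2})$. The second determines the learned representation. As $\sigma\to0$, EM selects the initial generator composed with the flow (2).

The main difficulty is that EM lacks the smoothing property of a diffusion. Around a flat density, one step multiplies a perturbation of frequency $\omega$ by $1-\sigma^2|\omega|^2e^{-\sigma^2|\omega|^2}$. Errors at scales below $\sigma$ are therefore almost undamped, and they must be controlled for $\tau_0/\sigma^2$ steps.

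We handle this in two parts. We construct a smooth sequence that satisfies the EM recursion up to an error $\exp(-\sigma^{-c})$. We then show that the linearized EM steps, taken together, amplify errors by at most $e^{\Lambda^C}\sigma^{-2-D/2}$. The accuracy outweighs the amplification once $\sigma$ is inverse polynomial in $\Lambda$.

## 4 Global Convergence of EM-Learning

We now turn Theorem 1 into iteration bounds.

### 4.1 Data with a Spectral Gap

**Theorem 2.** *Let $\pi$ and $\rho_0$ be $L$-regular, and let $\pi$ have spectral gap at least $\lambda\in(0,1]$. Let $K\ge2$ bound the $L^2(\pi)$ norms of $\rho_0/\pi$ and of $\log(\rho_0/\pi)$. Let $0<\varepsilon<1/2$ and*
$$\sigma\le\big(D+L+\lambda^{-1}\log(K/\varepsilon)\big)^{-C}.$$
*Then exact EM with data $\pi$, started from any $g_0(z)\sim\rho_0$, satisfies*
$$\mathrm{KL}(\pi\|p_{g_t})\le\varepsilon\qquad\text{for every}\quad t\ge\frac{C\log(K/\varepsilon)}{\lambda\sigma^2}.$$

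The dependence on $K$ is logarithmic, so no warm start is needed. For example, take $\rho_0\propto\exp(-L\sqrt{1+|x|^2})$, which is $CL$-regular. Since $\log\pi$ is $L$-Lipschitz, $\log K$ is then polynomial in $D$, $L$ and the second moment of $\pi$.

The resulting iteration count is polynomial in $\log(1/\varepsilon)$. This does not follow from the $O(\sigma^2)$ error in Theorem 1 alone. It also contrasts with the unadjusted Langevin algorithm, whose bias is in general a power of its step size [28]. EM follows the diffusion to order $\sigma^2$, but its final KL error is at most $\exp(-\sigma^{-c})$ for small $\sigma$.

### 4.2 Arbitrary Data

EM inherits the slow mixing of the diffusion between separated modes.

**Proposition 1.** *Let $D=1$ and $p(x)\propto\exp(-\sqrt{1+x^2})$. Take $\pi=\frac12p(\cdot-R)+\frac12p(\cdot+R)$ and $\rho_0=p(\cdot+R)$, with $R\ge C$. For all sufficiently small $\sigma$, depending on $R$, exact EM satisfies $\mathrm{TV}(\pi,p_{g_t})\ge1/4$ for every $t\le c\,e^R/\sigma^2$.*

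The remedy is to start with the data shrunk to a point and to scale them up linearly, so that mass is allocated while the modes still overlap. The E-step and the M-step are unchanged.

**Theorem 3.** *Let $X$ be any random vector in $\mathbb R^D$ with $|X|\le R$, where $R\ge1$. Let $Y$ be independent noise with an $L$-regular density $\rho_0$, and let $\pi$ be the density of $X+Y$. For $0<\varepsilon<1$, take*
$$\sigma\le(D+L+R/\varepsilon)^{-C},\qquad N=\Big\lceil\frac{2R^2}{\varepsilon\sigma^2}\Big\rceil.$$
*Run exact EM from any $g_0(z)\sim\rho_0$, using the data $\frac tNX+Y$ at iteration $t$. Then*
$$\mathrm{KL}(\pi\|p_{g_N})\le\varepsilon.$$

With noise of scale $\eta$ as in Sec. 3.2, this gives $\mathrm{poly}(D,R,1/\eta,1/\varepsilon)$ iterations, whatever the number, weights and shapes of the modes. Guarantees of this generality are known for the number of sampling steps of a diffusion model with accurate scores [24]. Here the bound concerns the likelihood training of a generator. The bound on the limiting diffusion uses the action argument of Guo, Tao and Chen [25].

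### 4.3 Finite Samples and Finite Networks

Let $\mu_t$ be the empirical measure of $n$ independent draws from $\pi_t$. We assume no independence across $t$, so one dataset can serve for the whole run. Call $g_0,\dots,g_N$ a *$\kappa$-accurate run* if:

- $g_0(z)$ can be coupled with $y\sim\rho_0$ so that $\mathbb P(|g_0(z)-y|>\kappa)\le\kappa$;
- for every $t<N$, $\ \mathbb P_z\big(|g_{t+1}(z)-T[\mu_t,p_{g_t}](g_t(z))|>\kappa\big)\le\kappa$.

**Theorem 4.** *Let $\rho_0,\pi_t,N,\tau_0$ be as in Theorem 1. Suppose that, for some $k\ge1$, all these densities are at least $(2+|x|)^{-k}$ and $\int|x|\rho_0\le k$. There are absolute constants $C_0,C_1,C$ such that, if*
$$\Lambda\ge D+L+\tau_0+k,\qquad\sigma\le\Lambda^{-C_0},\qquad\kappa=\sigma^{\Lambda^{C_1}},\qquad n\ge\kappa^{-2D-4},$$
*then with probability at least $1-\sigma$ over the data, every $\kappa$-accurate run satisfies*
$$\mathrm{TV}(p_{g_t},\rho_{t\sigma^2})\le\Lambda^C\sigma^2\qquad\text{for all }t\le N.$$

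**Proposition 2.** *Fix the data and $\kappa$ as in Theorem 4.*

*(i) Let $\mathcal G_1\subset\mathcal G_2\subset\cdots$ be classes of generators whose union is dense in $L^2$ of the prior, such as ReLU networks of growing width. Let $g_0\in\mathcal G_1$ satisfy the coupling condition. If every M-step is solved over $\mathcal G_j$ to within $1/j$, then the run is $\kappa$-accurate for all large $j$.*

*(ii) There is a ReLU network with two hidden layers of width $O(\kappa^{-3D-1})$ for which closed-form EM on the output weights is a $\kappa$-accurate run. Its hidden weights and its initialization depend on the sample only through the sample's radius.*

Student noise satisfies the tail hypotheses along the schedule of Theorem 3. Consequently, for every bounded data distribution, closed-form EM on a finite ReLU network and a single finite sample reaches any prescribed total variation error from the smoothed data in polynomially many iterations.

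## 5 Conclusions

Exact EM on an unrestricted generator follows a Langevin diffusion with time step $\sigma^2$. This determines its learning curve and the generator it selects. It also yields polynomial iteration bounds, for ordinary EM under a spectral gap and for rescaled data in general.

Our results do not cover a learned noise covariance or the fixed-partition hidden-layer updates of [1]. The error we allow in each M-step is also exponentially small in the dimension. Stability under inverse polynomial regression errors would be the natural next step toward efficient guarantees for structured data.

## Broader Impacts

This work is theoretical. Proposition 1 shows that likelihood training can underrepresent a subpopulation for a very long time, even with exact inference and unlimited capacity. Theorem 3 gives one way to prevent this.

---

# Supplementary Material

## A Notation

Write $h=\sigma^2$, and let $\xi\sim\mathcal N(0,I_D)$ be independent of the latent variables. Put $b_\tau=\nabla\log\pi_t$ for $\tau\in[th,(t+1)h)$, and set $\pi_N=\pi_{N-1}$. The product $x\cdot y$ on $\mathbb C^D$ is bilinear.

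The letter $P$ denotes a quantity $\Lambda^C$, and $P_s$ denotes a quantity $(\Lambda/s)^C$. The absolute exponent may change from line to line. It never depends on $C_0$, which is chosen last. Thus $P\sigma$ is as small as we wish, and $\mathbb E[|\xi|^je^{P\sigma|\xi|}]\le P$ for $j\le6$.

Let $m=\lfloor\sigma^{-c_0}\rfloor$, where the absolute constant $c_0\le1/2$ is fixed in Lemma 4. For large $C_0$, every $P$ that occurs satisfies
$$m\ge P\log(1/\sigma),\qquad P\sigma m\le\tfrac12.\tag{5}$$

Let $\|\cdot\|_r$ be the supremum norm on the tube $\mathbb T_r=\{x\in\mathbb C^D:|\operatorname{Im}x|<r\}$. By Cauchy's estimate, an $L$-regular density $p$ satisfies $\|\nabla\log p\|_{1/(2L)}\le CL$, and $|\nabla\log p|\le L/2$ on $\mathbb R^D$.

In terms of $\ell=\log\rho$, equation (1) reads $\partial_\tau\ell=\mathcal F(\ell)$, where
$$\mathcal F(\ell)=\Delta\ell+\nabla\ell\cdot\nabla\ell-b\cdot\nabla\ell-\operatorname{div}b.$$

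## B An Exponentially Accurate Reference Trajectory

**One EM Step.** Given a function $\ell$ and an $L$-regular density $\pi$ with score $b$, define
$$\bar p=e^\ell*\phi_\sigma,\qquad u=\log(\pi/\bar p),\qquad\bar W=e^u*\phi_\sigma,\qquad V=\nabla\log\bar W,$$
and define $\ell^+$ by
$$\ell^+(y+hV(y))=\ell(y)-\log\det(I+h\nabla V(y)).$$
For real $\ell$ we have $T[\pi,\bar p]=\mathrm{id}+hV$. If $\sup|h\nabla V|<1$, this map is a diffeomorphism of $\mathbb R^D$ and pushes $e^\ell$ forward to $e^{\ell^+}$.

**Lemma 2.** *Let $0<s<r\le1/(2L)$, and let $\ell$ be holomorphic on $\mathbb T_r$ with $\|\nabla\ell\|_r\le P_s$. If $\sigma\le1/P_s$ for a large enough exponent, the functions above are holomorphic on $\mathbb T_{r-s}$. On that tube,*
$$|\log\bar p-\ell|+|\log\bar W-u|+|V-b+\nabla\ell|\le P_sh,\qquad|\ell^+-\ell-h\mathcal F(\ell)|\le P_sh^2.$$
*They depend holomorphically on any complex parameter on which $\ell$ does.*

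*Proof.* Each use of Cauchy's estimate below spends a fixed fraction of $s$ and costs a factor $P_s$. Suppose that $\psi$ has gradient and Hessian bounded by $P_s$ on a tube. Real translations preserve the tube, and
$$\psi(x+\sigma\xi)-\psi(x)=\sigma\xi\cdot\nabla\psi(x)+O(P_sh|\xi|^2).$$
This difference also has modulus at most $P_s\sigma|\xi|$. Since $\mathbb E\xi=0$, its exponential has expectation $1+O(P_sh)$. Taking the principal logarithm gives $\log(e^\psi*\phi_\sigma)=\psi+O(P_sh)$.

Apply this to $\ell$ and then to $u$, and differentiate. We obtain the first bound, the same bound for $\nabla(V-b+\nabla\ell)$, and $|V|,|\nabla V|,|\nabla^2V|\le P_s$, all on $\mathbb T_{r-s/2}$.

For $x\in\mathbb T_{r-s}$, the map $y\mapsto x-hV(y)$ is a contraction of the ball of radius $s/4$ about $x$. Its fixed point is holomorphic in $x$ and equals $x-hV(x)+O(P_sh^2)$. Hence
$$\ell^+=\ell-h\,(V\cdot\nabla\ell+\operatorname{div}V)+O(P_sh^2).$$
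Substituting $V=b-\nabla\ell+O(P_sh)$ gives the second bound. Every operation used preserves holomorphic dependence on parameters. ∎

**The Diffusion with a Source.** Set $\beta=1/(10\tau_0)$. A *source* is a family $f_\tau$, $0\le\tau\le Nh$, of holomorphic functions on a tube that is piecewise continuous in $\tau$. Its norm includes the supremum over $\tau$. Let $\rho^f$ be the bounded solution of
$$\partial_\tau\rho=\Delta\rho-\operatorname{div}(b\rho)+f\rho$$
with initial value $\rho_0$. For $f=0$ this is $\rho_\tau$.

**Lemma 3.** *There is $r_0=1/P\le1/(4L)$ such that, for $r\le r_0$ and $\|f\|_r\le\beta$, the function $\rho^f_\tau$ extends holomorphically to $\mathbb T_r$, depends holomorphically on $f$, and satisfies*
$$|\rho^f_\tau(x+\zeta)-\rho_\tau(x)|\le\tfrac12\rho_\tau(x)\qquad(x\in\mathbb R^D,\ |\zeta|<r).$$

*Proof.* Fix $x$ and $\tau$. Let $dU_s=-b_{\tau-s}(U_s)\,ds+\sqrt2\,dB_s$ with $U_0=x$. Below, integrals run over $s\in[0,\tau]$ and coefficients are evaluated at time $\tau-s$. Put
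$$G=\rho_0(U_\tau)\exp\Big(-\int\operatorname{div}b(U_s)\,ds\Big),\qquad d_s=\frac{b(U_s)-b(U_s+\zeta)}{\sqrt2},$$
$$Z=\int d_s\cdot dB_s-\frac12\int d_s\cdot d_s\,ds+\log\frac{\rho_0(U_\tau+\zeta)}{\rho_0(U_\tau)}-\int\big(\operatorname{div}b(U_s+\zeta)-\operatorname{div}b(U_s)\big)\,ds.$$
The Feynman–Kac formula [29] gives $\rho_\tau(x)=\mathbb EG$. For real $\zeta$, the process started at $x+\zeta$ and translated by $-\zeta$ has drift $-b(\cdot+\zeta)$. The Feynman–Kac and Girsanov formulas therefore give
$$\rho^f_\tau(x+\zeta)=\mathbb E\Big[G\exp\Big(Z+\int f(U_s+\zeta)\,ds\Big)\Big].\tag{6}$$

For complex $|\zeta|\le1/(4L)$, both $|d_s|$ and the last three terms of $Z$ are bounded by $P|\zeta|$. Apply the exponential martingale bound to the real and imaginary parts of the stochastic integral. It shows that $Z$ has all exponential moments, uniformly in $\zeta$, and that
$$\mathbb Ee^{2j|Z|}\le4\qquad\text{whenever }j\ge1\text{ and }j|\zeta|\le1/P.$$
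Moreover, $Z$ is holomorphic in $\zeta$ with values in every $L^p$, $p<\infty$. Thus the right side of (6) is holomorphic in $\zeta$ and in $f$. These local extensions agree on overlaps by the identity theorem.

Since $|\log(G/\rho_0(x))|\le P(1+|B_\tau|)$, we have $\|G\|_{L^2}/\mathbb EG\le e^{P'}$ for a fixed $P'=\Lambda^C$. Let $\mathbb E'$ denote expectation weighted by $G/\mathbb EG$. Take $j=10(P'+1)$, and take $r_0$ small enough for the preceding moment bound to apply. By the Jensen and Cauchy–Schwarz inequalities,
$$\mathbb E'e^{|Z|}\le\big(\mathbb E'e^{j|Z|}\big)^{1/j}\le(2e^{P'})^{1/j}\le e^{1/10}.$$
Finally $|\int f\,ds|\le1/10$, so (6) yields $|\rho^f_\tau(x+\zeta)/\rho_\tau(x)-1|\le e^{1/5}-1<1/2$. ∎

**Choosing the Source.** We now choose $f$ so that $\rho^f$ nearly obeys the EM recursion.

**Lemma 4.** *There are functions $\ell_0=\log\rho_0,\ell_1,\dots,\ell_N$, real on $\mathbb R^D$ and holomorphic on $\mathbb T_{r_0/4}$, such that*
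$$\|\nabla\ell_t\|_{r_0/4}\le P,\qquad\|\ell_t-\log\rho_{th}\|_{r_0/4}\le Ph,\qquad\sum_{t<N}\sup_{\mathbb R^D}|\ell_{t+1}-\ell_t^+|\le e^{-m}.$$
*Here $\ell_t^+$ is computed with the data density $\pi_t$.*

*Proof.* For $\|f\|_r\le\beta$, Lemma 3 provides a holomorphic logarithm $\ell^f=\log\rho^f$ with $\|\nabla\ell^f\|_{r-s}\le C/s$. It solves $\partial_\tau\ell^f=\mathcal F(\ell^f)+f$ on $\mathbb R^D$, and hence on the tube. Define a new source by
$$\Psi(f)_\tau=\frac{(\ell^f_{th})^+-\ell^f_{th}}h-\mathcal F(\ell^f_\tau),\qquad th\le\tau<(t+1)h.$$
Integrating over one step gives
$$\ell^f_{(t+1)h}-(\ell^f_{th})^+=\int_{th}^{(t+1)h}\big(f-\Psi(f)\big)_\tau\,d\tau.\tag{7}$$

The equation for $\ell^f$ gives $\|\ell^f_\tau-\ell^f_{th}\|_{r-s/2}\le P_sh$ during this step. By Cauchy's estimate, $\mathcal F(\ell^f_\tau)-\mathcal F(\ell^f_{th})=O(P_sh)$ on $\mathbb T_{r-s}$. Together with Lemma 2, this gives
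$$\|\Psi(f)\|_{r-s}\le P_sh\qquad\text{if }\|f\|_r\le\beta\text{ and }P_s\sigma\le1.$$
The map $\Psi$ is holomorphic along complex lines of sources. Cauchy's estimate on those lines, with $1/\beta\le P$, gives
$$\|\Psi(f)-\Psi(f')\|_{r-s}\le P_sh\,\|f-f'\|_r\qquad\text{if }\|f\|_r,\|f'\|_r\le\beta/2.\tag{8}$$

Set $f^0=0$ and $f^{j+1}=\Psi(f^j)$. These sources are real on $\mathbb R^D$. A first loss of $r_0/4$ gives $\|f^1\|_{3r_0/4}\le Ph$. For the next $m$ iterations use $s=r_0/(4m)$, so that $P_s\le(\Lambda m)^C$. Choose $c_0$ small and then $C_0$ large, so that $P_s\sigma\le1/e$.

By (8), the successive differences now contract by a factor of at least $e$ on the successively smaller tubes. In particular, all iterates have norm at most $2Ph\le\beta/2$, which justifies each application of (8). For $f=f^m$ we obtain
$$\|f\|_{r_0/2}\le Ph,\qquad\|f-\Psi(f)\|_{r_0/2}\le Ph\,e^{-m}.$$

Put $\ell_t=\ell^f_{th}$. The gradient bound was shown above, and (7) gives the third bound. The function $\alpha\mapsto\ell^{\alpha f}-\log\rho$ is holomorphic and bounded by $2\log2$ for $|\alpha|\,\|f\|_{r_0/2}<\beta$, and it vanishes at $\alpha=0$. The Schwarz lemma gives the second bound. ∎

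**The Reference Generator.** Let $\bar p_t,u_t,\bar W_t,V_t$ be the functions associated with $\ell_t$ and $\pi_t$. Given a random vector $y_0\sim\rho_0$ on the latent space, define
$$y_{t+1}=y_t+hV_t(y_t),\qquad x_t=y_t+\sigma\xi.$$
Let $\nu_t$ and $q_t$ be the densities of $y_t$ and $x_t$. Pushforwards and convolutions preserve bounds on density ratios, so Lemma 4 gives
$$|\log\nu_t-\ell_t|\le e^{-m},\qquad|\log q_t-\log\bar p_t|\le e^{-m}.\tag{9}$$
By Lemma 2, the functions $\nabla u_t,V_t,\nabla V_t,\nabla^2V_t$ are bounded by $P$ on a tube of radius $1/P$. Also $|\partial_\tau\log\rho_\tau|\le P$, so
$$e^{-P}\rho_0\le\nu_t,\ q_t\le e^P\rho_0.\tag{10}$$

## C Stability of the EM Map

Two laws for $\xi$ will be used. The first is its conditional law given $x_t=x$. Its density with respect to the standard Gaussian is
$$\nu_t(x-\sigma\xi)/q_t(x)\le2e^{P\sigma|\xi|}.\tag{11}$$
The second, denoted $\Gamma_{t,y}$, has density proportional to $e^{u_t(y+\sigma\xi)}$ with respect to the standard Gaussian. This density equals
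$$1+O\big(P\sigma(1+|\xi|)e^{P\sigma|\xi|}\big).\tag{12}$$

For a bounded random vector $\delta$ on the latent space and a bounded function $a$, define
$$(A_t\delta)(x)=\mathbb E[\xi\cdot\delta\mid x_t=x],\qquad(B_ta)(y)=\operatorname{Cov}_{\Gamma_{t,y}}\big(\xi,\,a(y+\sigma\xi)\big),$$
$$J_t\delta=\delta+h\nabla V_t(y_t)\,\delta-(B_tA_t\delta)(y_t).$$
The next lemma shows that $J_t$ is the linearized EM step.

**Lemma 5.** *Let $e^{-m/2}\le\theta\le h$ and $\|\delta\|_\infty\le\theta$. Let $\tilde p$ be the density of $y_t+\delta+\sigma\xi$. Then, uniformly,*
$$|\log\tilde p-\log\bar p_t|\le P\theta/\sigma,\qquad|T[\pi_t,\tilde p](y)-y|\le Ph,$$
$$\big|T[\pi_t,\tilde p](y_t+\delta)-y_{t+1}-J_t\delta\big|\le P\theta^2/\sigma.$$

*Proof.* Put $a=A_t\delta$. By (11), $\|a\|_\infty\le P\theta$ and
$$\frac{\tilde p(x)}{q_t(x)}=\mathbb E\Big[\exp\Big(\frac{\xi\cdot\delta}\sigma-\frac{|\delta|^2}{2h}\Big)\,\Big|\,x_t=x\Big]=1+\frac{a(x)}\sigma+O(P\theta^2/h).$$
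With (9), this gives $\bar p_t/\tilde p=1-a/\sigma+O(P\theta^2/h)$, which proves the first bound. Next,
$$T[\pi_t,\tilde p](y)=y+\sigma\,\frac{\mathbb E_{\Gamma_{t,y}}[\xi\,(\bar p_t/\tilde p)(y+\sigma\xi)]}{\mathbb E_{\Gamma_{t,y}}[(\bar p_t/\tilde p)(y+\sigma\xi)]}=y+hV_t(y)-(B_ta)(y)+O(P\theta^2/\sigma),$$
which proves the second.

As a law for $x=y+\sigma\xi$, the family $\Gamma_{t,y}$ is exponential with natural parameter $y/h$. The derivative of $B_ta$ is therefore $1/\sigma$ times the joint third cumulant of $(\xi,\xi,a)$, and it is bounded by $P\theta/\sigma$. Evaluating the last display at $y_t+\delta$ and expanding about $y_t$ proves the third bound. ∎

**Lemma 6.** *For $s\le t\le N$, we have $\|J_{t-1}\cdots J_s\delta\|_\infty\le e^P\sigma^{-2-D/2}\|\delta\|_\infty$.*

*Proof.* Fix $x^*\in\mathbb R^D$ and use the weight $\chi(y)=e^{-|y-x^*|}/\rho_0(y)$, whose logarithm is $P$-Lipschitz.

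*One step in a weighted norm.* Write $y=y_t$, $x=x_t$ and $a=A_t\delta$, and set
$$M^2=\mathbb E[\chi(y)|\delta|^2],\qquad\alpha^2=\mathbb E[\chi(x)a(x)^2].$$
By (11),
$$\mathbb E[\chi(y)\mid x]\le(1+P\sigma)\chi(x),\qquad\mathbb E\Big[\frac{(\chi(y)-\chi(x))^2}{\chi(y)}\,|\xi|^2\,\Big|\,x\Big]\le Ph\,\chi(x).\tag{13}$$
Let $\mathbb E_\xi$ denote the standard Gaussian expectation with $y$ fixed. By (12) and the Cauchy–Schwarz inequality,
$$(B_ta)(y)=\mathbb E_\xi[\xi\,a(x)]+O(P\sigma)\big(\mathbb E_\xi\,a(x)^2\big)^{1/2}.\tag{14}$$
Bessel's inequality gives $|\mathbb E_\xi[\xi a(x)]|^2\le\mathbb E_\xi\,a(x)^2$. Hence, by (13) and (14),
$$\mathbb E\big[\chi(y)\,|(B_ta)(y)|^2\big]\le(1+P\sigma)\alpha^2.$$
The same two estimates give
$$\mathbb E\big[\chi(y)\,\delta\cdot(B_ta)(y)\big]=\mathbb E\big[\chi(x)\,(\delta\cdot\xi)\,a(x)\big]+O(P\sigma M\alpha)=\alpha^2+O(P\sigma M\alpha),$$
where the last equality uses $a(x)=\mathbb E[\delta\cdot\xi\mid x]$. Therefore
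$$\mathbb E\big[\chi(y)\,|\delta-(B_ta)(y)|^2\big]\le M^2-\tfrac12\alpha^2+P\sigma M\alpha\le(1+Ph)M^2.$$
The negative term has absorbed the error of order $\sigma$, leaving only order $h$. Since $|h\nabla V_t|\le Ph$ and $\chi(y_{t+1})\le(1+Ph)\chi(y_t)$, we conclude that
$$\mathbb E[\chi(y_{t+1})|J_t\delta|^2]\le(1+Ph)\,\mathbb E[\chi(y_t)|\delta|^2].$$

*Passage to the supremum norm.* Let $\delta_t=J_{t-1}\cdots J_s\delta$. By (10), $\mathbb E\chi(y_s)\le e^P$. Iterating the last inequality gives $\mathbb E[\chi(y_t)|\delta_t|^2]\le e^P\|\delta\|_\infty^2$. By Jensen's inequality and (10),
$$(A_t\delta_t)(x^*)^2\le\mathbb E\Big[\frac{\phi_\sigma(x^*-y_t)\,|x^*-y_t|^2}{h\,q_t(x^*)}\,|\delta_t|^2\Big]\le e^P\sigma^{-D}\,\mathbb E[\chi(y_t)|\delta_t|^2].$$
Since $x^*$ was arbitrary, $\|A_t\delta_t\|_\infty\le e^P\sigma^{-D/2}\|\delta\|_\infty$. Finally,
$$\|\delta_{t+1}\|_\infty\le(1+Ph)\|\delta_t\|_\infty+P\|A_t\delta_t\|_\infty.$$
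Iterating over at most $\tau_0/h$ steps proves the lemma. ∎

**Accumulation of Errors.** Suppose that $\delta_{s+1}=J_s\delta_s+e_s$ for $s\le t<N$, and that $\|\delta_0\|_\infty$ and all $\|e_s\|_\infty$ are at most $P\theta^2/\sigma$. By Lemma 6, there is a fixed $P_0=\Lambda^C\ge2$ such that
$$\|\delta_{t+1}\|_\infty\le(N+1)\,e^P\sigma^{-3-D/2}\,\theta^2\le\sigma^{-P_0}\theta^2\le\theta\qquad\text{if }\theta\le\sigma^{P_0}.\tag{15}$$
By (5), $e^{-m/2}\le\sigma^{P_0}$. Thus Lemma 5 and (15) both apply to every $\theta\in[e^{-m/2},\sigma^{P_0}]$.

## D Proofs

### D.1 Proof of Lemma 1

The E-step defines a joint law for $(x,z)$ whose density, with respect to the product of $\mu$ and the prior, is $\phi_\sigma(x-g(z))/p_g(x)$. Its $z$-marginal has density $W(g(z))$, and the conditional mean of $x$ given $z$ is $T(g(z))$. The bias–variance decomposition gives (3).

The value $Q(g\mid g)$ is clearly finite when $\mu$ is finitely supported. In the other case it is finite by the entropy inequality, because this joint law has relative entropy $\mathrm{KL}(\mu\|p_g)$ with respect to the model's joint law. The last claim is the usual EM inequality [3]: the gain in log-likelihood is at least $Q(g'\mid g)-Q(g\mid g)$. ∎

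### D.2 Proof of Theorem 1

Take $y_0=g_0(z)$, $\delta_t=g_t(z)-y_t$ and $\theta=e^{-m/2}$. Then $\delta_0=0$. If $\|\delta_s\|_\infty\le\theta$ for all $s\le t$, Lemma 5 gives $\delta_{s+1}=J_s\delta_s+O(P\theta^2/\sigma)$ for those $s$, and (15) gives $\|\delta_{t+1}\|_\infty\le\theta$. By induction and Lemma 5,
$$\|g_t-y_t\|_\infty\le e^{-m/2},\qquad|\log p_{g_t}-\log\bar p_t|\le e^{-m/4}\qquad(t\le N).\tag{16}$$
Lemmas 2 and 4 give $\log\bar p_t=\log\rho_{th}+O(Ph)$, which proves the first bound.

The field $v_\tau=b_\tau-\nabla\log\rho_\tau$ is bounded by $P$, is $P$-Lipschitz in space, and varies by at most $Ph$ within a step. Lemmas 2 and 4 also give $V_t=v_{th}+O(Ph)$. Hence
$$|y_{t+1}-\Phi_{(t+1)h}(y_0)|\le(1+Ph)\,|y_t-\Phi_{th}(y_0)|+Ph^2.$$
Iterating and using (16) proves the second bound. ∎

### D.3 Proof of Theorem 2

Take $\tau_0=C_2\lambda^{-1}\log(K/\varepsilon)$ with $C_2$ a large absolute constant, $N=\lfloor\tau_0/h\rfloor$ and $\Lambda=D+L+\tau_0$. Write $H_t=\mathrm{KL}(\pi\|p_{g_t})$ and $\vartheta=e^{-m/4}$, and let $\|\cdot\|$ be the norm of $L^2(\pi)$. By (5), $\vartheta/(\lambda\varepsilon)$ is as small as we wish. We consider $N/2\le t<N$, and drop the index $t$ from $u_t$ and $V_t$.

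*Step 1: the score error controls the KL error.* The ratio $w=\rho_{th}/\pi$ is obtained by applying the Langevin semigroup to $\rho_0/\pi$. The spectral gap and Jensen's inequality give
$$\eta:=\mathbb E_\pi|w-1|\le Ke^{-\lambda th},\qquad\|(\log w)_-\|\le K.$$
For large $C_2$, the ratio $K\sqrt\eta/\varepsilon$ is as small as we wish. By (16),
$$H_t=\mathbb E_\pi u+O(\vartheta)=\mathbb E_\pi[u-1+e^{-u}]+O(\vartheta).$$
We also have $u=-\log w+O(Ph)$. The integrand $u-1+e^{-u}$ is therefore at most:

- $4(w-1)$ on $\{w>2\}$;
- $2(\log w)_-$ on $\{w<1/2\}$, a set of $\pi$-measure at most $2\eta$;
- $u^2$ on the remaining set, where $|u|\le1$ and $u^2\le C|w-1|+Ph$.

It follows that $H_t\le1/4$ and that $H_t\le\mathbb E_\pi u^2+CK\sqrt\eta+C\vartheta$. The Poincaré inequality gives
$$\mathbb E_\pi u^2\le\lambda^{-1}\|\nabla u\|^2+H_t^2+C\vartheta.$$
Absorbing $H_t^2\le H_t/4$, we obtain
$$H_t\le2\lambda^{-1}\|\nabla u\|^2+\varepsilon/2.\tag{17}$$

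*Step 2: the EM velocity controls the score error.* Choose $r=1/P\le1/L$ such that $\nabla u$ is bounded by $P$ on $\mathbb T_r$. For a real unit vector $e$, the map $F(s)=\nabla u(\cdot+sre)$ is holomorphic from the unit disc into $L^2(\pi)$ and is bounded by $P$. For real $s$, regularity of $\pi$ gives $\|F(s)\|\le2\|\nabla u\|$.

The Taylor polynomial of $F$ of degree $2m$ therefore has norm at most $2\|\nabla u\|+P4^{-m}$ on $[-\frac12,\frac12]$. Bernstein's inequality, applied to each linear functional of this polynomial, bounds $\|F'(0)\|$ by $4m$ times that quantity. Thus
$$\|\partial_e\nabla u\|\le Pm\,(\|\nabla u\|+e^{-m}).$$
Now $V(y)=\mathbb E_{\Gamma_{t,y}}\nabla u(y+\sigma\xi)$, and translation by a vector $v$ has operator norm at most $e^{L|v|}$ on $L^2(\pi)$. By (12), Minkowski's inequality and (5),
$$\|V-\nabla u\|\le P\sigma\sup_e\|\partial_e\nabla u\|\le\tfrac12\big(\|\nabla u\|+e^{-m}\big).$$
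Consequently,
$$\|\nabla u\|\le2\|V\|+e^{-m}.\tag{18}$$

*Step 3: contraction.* Let $W=W[\pi,p_{g_t}]$. Lemma 2, (9) and (16) give
$$W(g_t)\ge\frac{\pi(y_t)}{2\nu_t(y_t)},\qquad|g_{t+1}-g_t|^2\ge\tfrac12h^2|V(y_t)|^2-4e^{-m}.$$
By Lemma 1, including the identity $\mathbb EW(g_t)=1$,
$$H_t-H_{t+1}\ge\frac h8\|V\|^2-\frac{2e^{-m}}h.$$
If $H_t>\varepsilon$, then (17) gives $\|\nabla u\|^2\ge\lambda H_t/4$. With (18), this yields $H_{t+1}\le(1-c\lambda h)H_t$.

By Lemma 1, $H_t$ is nonincreasing for all $t$. It is at most $1/4$ at the start of our range, so $H_N\le\varepsilon$ when $C_2$ is large. The same bound then holds at every later iteration. ∎

### D.4 Proof of Proposition 1

Since $\rho_0\le2\pi$ and $\pi$ is stationary, $\rho_\tau\le2\pi$ for all $\tau$. Fix a smooth function $\psi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$. The score of $\pi$ is bounded by $1$, so
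$$\frac d{d\tau}\int\psi\rho_\tau=\int\big(\psi''+\psi'(\log\pi)'\big)\rho_\tau\le C\,\pi([-1,1])\le Ce^{-R}.$$
Also $\int\psi\rho_0\le Ce^{-R}$ and $\int\psi\pi\ge\frac12-Ce^{-R}$. Hence $\mathrm{TV}(\pi,\rho_\tau)\ge1/3$ for $\tau\le ce^R$. Apply Theorem 1 with $\tau_0=ce^R$. ∎

### D.5 Proof of Theorem 3

Put $\tau_0=Nh$, so that $2R^2/\varepsilon\le\tau_0\le2R^2/\varepsilon+1$. Let $\tilde\pi_\tau$ be the density of $(\tau/\tau_0)X+Y$. It satisfies $\partial_\tau\tilde\pi+\operatorname{div}(\tilde\pi\alpha)=0$, where
$$\alpha_\tau(x)=\tau_0^{-1}\,\mathbb E\big[X\,\big|\,(\tau/\tau_0)X+Y=x\big],\qquad|\alpha_\tau|\le R/\tau_0.$$
Thus $\tilde\pi_\tau$ is the marginal density of the diffusion with initial law $\rho_0$, noise $\sqrt2\,dB$, and bounded Lipschitz drift $\alpha_\tau+\nabla\log\tilde\pi_\tau$.

By Cauchy's estimate, the first and second directional derivatives of $\rho_0$ are bounded by $CL\rho_0$ and $CL^2\rho_0$. Differentiating $\tilde\pi_\tau(x)=\mathbb E\,\rho_0(x-\tau X/\tau_0)$ gives $|\partial_\tau\nabla\log\tilde\pi_\tau|\le CL^2R/\tau_0$. Since $\tilde\pi_{th}=\pi_t$, the drift above differs from $b_\tau$ by at most
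$$(1+CL^2h)\,R/\tau_0\le2R/\tau_0.$$
Girsanov's formula and the data processing inequality give
$$\mathrm{KL}(\pi\|\rho_{\tau_0})\le\frac14\int_0^{\tau_0}\Big(\frac{2R}{\tau_0}\Big)^2d\tau=\frac{R^2}{\tau_0}\le\frac\varepsilon2.$$
All the $\pi_t$ are $L$-regular. Theorem 1 therefore gives $\mathrm{KL}(\pi\|p_{g_N})\le\varepsilon/2+Ph\le\varepsilon$. ∎

### D.6 Proof of Theorem 4

Take $\theta=\sigma^{P_0}$, $R=\sigma^{-3}$ and $R_t=2R-5t$, so that $R_t\ge R+2$ for $t\le N$. The exponents in the quantities $P$ below do not depend on $C_1$. We choose $C_1$ after them, and $C_0$ last.

*The sampling event.* Split $[-2R,2R]^D$ into at most $\kappa^{-2D}$ cells of diameter at most $\kappa$. The sum of $|\mu_t(A)-\pi_t(A)|$ over the cells $A$ has expectation at most $(\kappa^{-2D}/n)^{1/2}\le\kappa^2$. With probability at least $1-N\kappa\ge1-\sigma$, this sum is at most $\kappa$ for every $t<N$. On that event,
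$$\Big|\int\psi\,d(\mu_t-\pi_t)\Big|\le3\kappa\tag{19}$$
for every $1$-Lipschitz function $\psi$ that is bounded by $1$ and supported in the cube. Fix such data and a $\kappa$-accurate run.

*The induction.* Let $y_0$ come from the initial coupling, enlarging the latent space if necessary. Let $\mathcal E_t$ be the union of the exceptional events in the definition of accuracy for $g_0,\dots,g_t$. Its probability is at most $(N+1)\kappa$. Set
$$G_t=\{|y_t|\le R_t\}\setminus\mathcal E_t.$$
These sets decrease with $t$. Define $\delta_t=g_t-y_t$ on $G_t$. Outside $G_t$, define $\delta_0=0$ and $\delta_t=J_{t-1}\delta_{t-1}$ for $t\ge1$. We prove by induction that
$$\|\delta_t\|_\infty\le\theta,\qquad|g_t|\ge R_t-1\ \text{ outside }G_t\cup\mathcal E_t.\tag{20}$$
Both statements hold at $t=0$. Assume them up to time $t$, and let $\tilde p$ be the density of $y_t+\delta_t+\sigma\xi$.

*Comparison of densities.* The vectors $g_t$ and $y_t+\delta_t$ agree on $G_t$. Outside $G_t\cup\mathcal E_t$, both have norm at least $R_t-1$. For $|x|\le R_t-2$, it follows that
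$$|p_{g_t}(x)-\tilde p(x)|\le\sigma^{-D}\big((N+1)\kappa+e^{-1/(2h)}\big).$$
By (10), Lemma 5 and the tail hypothesis, $\tilde p$, $\nu_t$ and $\pi_t$ are at least $\sigma^P$ on the ball of radius $2R$. Thus
$$|p_{g_t}(x)/\tilde p(x)-1|\le\sigma^{-P}\kappa\qquad(|x|\le R_t-2).\tag{21}$$

*Comparison of EM maps.* Let $|y|\le R_t-4$ and $|x-y|\ge1/2$. Consider the ball of radius $1/4$ centered at $y+(x-y)/(2|x-y|)$. Both $g_t$ and $y_t+\delta_t$ fall in it with probability at least $\sigma^P$, and all its points are within $|x-y|-1/4$ of $x$. For $p\in\{p_{g_t},\tilde p\}$, this gives
$$\phi_\sigma(x-y)/p(x)\le\sigma^{-P}e^{-|x-y|/(8h)}.$$

The map $T[\mu,p](y)-y$ is the ratio of the $\mu$-integrals of $(x-y)\phi_\sigma(x-y)/p(x)$ and $\phi_\sigma(x-y)/p(x)$. Insert in both a $2$-Lipschitz cutoff that equals $1$ for $|x-y|\le1/2$ and $0$ for $|x-y|\ge1$. By the last display, this changes the integrals by at most $\kappa$, for any probability measure $\mu$.

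On the support of the cutoff, (21) lets us replace $p_{g_t}$ by $\tilde p$. The resulting integrands have supremum norm and Lipschitz constant at most $\sigma^{-P}$, so (19) lets us replace $\mu_t$ by $\pi_t$. The denominator $W[\pi_t,\tilde p](y)$ is at least $\sigma^P$. Writing $\hat T=T[\mu_t,p_{g_t}]$, we obtain
$$|\hat T(y)-T[\pi_t,\tilde p](y)|\le\sigma^{-P}\kappa\le\theta^2\qquad(|y|\le R_t-4),\tag{22}$$
provided $C_1$ is large enough.

*Closing the induction.* On $G_{t+1}$ we have $g_t=y_t+\delta_t$ and $|g_t|\le R_t-4$. Accuracy of the run, (22) and Lemma 5 give $|\delta_{t+1}-J_t\delta_t|\le P\theta^2/\sigma$ there. Elsewhere this difference is zero. By (15), $\|\delta_{t+1}\|_\infty\le\theta$.

Outside $G_{t+1}\cup\mathcal E_{t+1}$ we have $|y_{t+1}|>R_{t+1}$. By (20), $|g_t|\ge R_{t+1}-\frac12$ there, whether or not the latent point lies in $G_t$. Put $e=g_t/|g_t|$. The Jacobian of $\hat T$ is a covariance matrix divided by $h$, so $s\mapsto e\cdot\hat T(se)$ is nondecreasing. By (22) and Lemma 5,
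$$|g_{t+1}|\ge e\cdot\hat T\big((R_{t+1}-\tfrac12)e\big)-\kappa\ge R_{t+1}-1.$$
This proves (20).

*Conclusion.* By (21) and Lemmas 2, 4 and 5, $\log p_{g_t}=\log\rho_{th}+O(Ph)$ on the ball of radius $R$. The first moment of $\rho_{th}$ is at most $P$, so its mass outside this ball is at most $P\sigma^3$. Hence
$$\mathrm{TV}(p_{g_t},\rho_{th})=\int(\rho_{th}-p_{g_t})_+\le Ph.\qquad∎$$

### D.7 Proof of Proposition 2

*(i)* Let $g_t^j$ be the run in $\mathcal G_j$, and let $g_t$ be the unrestricted run on the same empirical data. Denote their weights and maps at time $t$ by $W^j,T^j$ and $W,T$. We show by induction that $g_t^j\to g_t$ in probability.

If this holds at time $t$, then $p_{g_t^j}\to p_{g_t}>0$ at each data point. Thus $W^j\to W$ and $T^j\to T$ locally uniformly, and both sequences are uniformly bounded. Since $\bigcup_j\mathcal G_j$ is dense, the weighted error in (3) attained by $g^j_{t+1}$ tends to zero. Since $W>0$, it follows that $g^j_{t+1}-T^j(g^j_t)\to0$ in probability. This closes the induction and proves $\kappa$-accuracy for large $j$.

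*(ii)* Split $[-2k/\kappa,2k/\kappa]^D$ into at most $\kappa^{-3D}$ cells of diameter at most $\kappa$, and let $M=\lceil4\kappa^{-3D-1}\rceil$. Choose points $a_1,\dots,a_M$ by placing $\lfloor M\rho_0(A)\rfloor$ of them in each cell $A$ and the rest at the origin. Their uniform distribution can be coupled with $\rho_0$ within distance $\kappa$, except with probability $3\kappa/4$.

Let $B$ be one plus the largest norm among these points and the data points. Put
$$\gamma=\frac{\kappa^2e^{-4B^2/h}}{8MB^2}\le\frac\kappa4.$$
Divide the first latent axis into $M$ intervals of Gaussian measure $(1-\gamma)/M$, separated by gaps of total measure $\gamma$. Let $\psi_i$ equal $1$ on the $i$-th interval, equal $0$ on the other intervals, and be affine on the gaps. These functions form a partition of unity, and they can be computed as the second hidden layer of a ReLU network of width at most $2M$. The generator $g=\sum_ia_i\psi_i$ satisfies the coupling condition. By (3), the M-step for its output weights is a linear least squares problem.

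Suppose that all $|a_i|\le B$. On the ball of radius $B$, the weight $W$ lies between $e^{-2B^2/h}$ and $e^{2B^2/h}$. The candidate $\sum_iT(a_i)\psi_i$ agrees with $T\circ g$ outside the gaps, so its weighted error is at most $4B^2\gamma\,e^{2B^2/h}$. The optimal weights $a_i'$ do at least as well, so
$$\frac{1-\gamma}M\,e^{-2B^2/h}\,|a_i'-T(a_i)|^2\le4B^2\gamma\,e^{2B^2/h}.$$
Hence $|a_i'-T(a_i)|\le\kappa$, and the step is $\kappa$-accurate. Since $T$ takes values in the convex hull of the data, we again have $|a_i'|\le B$. The argument therefore applies at every iteration. ∎
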